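# A sharp memory threshold for proximal bundle methods with bounded weights in generic one-dimensional BV denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many cutting planes the proximal bundle method must store in order to converge linearly on the BV-regularized denoising problem, for signals and for images with anisotropic regularization. The methods considered never lose the current aggregate. Their proximal weights lie in a fixed compact interval of positive numbers, and between serious steps they may only be raised, a bounded number of times. Let $p\ge1$ be the dimension of the subdifferential at the solution; for a signal, this is the number of vanishing differences. For all data outside finitely many hyperplanes, every such method with at most $p$ cuts has a stopping measure of exact order $1/k$ after $k$ iterations. This holds for every starting point, every deletion rule and any number of stored aggregates. With $p+1$ cuts and one aggregate, a simple deletion rule gives linear convergence, null steps included. For bounded signals with $n$ samples, fixed Gaussian noise level and fixed pure BV regularization, the expectation of $p$ is $n-O(\sqrt n)$. A lower bound of order $1/k$ is also proved for an idealized second-order bundle method with a constant starting signal and at most $p$ cuts, for generic signals with nonconstant solution on meshes that are fine relative to the bundle size.

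## 1. Introduction

Our purpose is to find out how far bundle methods can be improved as solvers for image restoration problems. Kärkkäinen, Majava and Mäkelä [1] applied a proximal bundle method [2] and a bundle-Newton method [3] to bounded variation (BV) denoising of signals. Both codes kept their storage bounded by subgradient aggregation [4], and both were much slower than an active-set method. One might hope that a better choice of the stored cutting planes (cuts) would cure the slow convergence. For the proximal bundle method we show that, asymptotically, this depends on one number, which [1] tabulates for another purpose: the size $|J^*|$ of the final active set.

For strongly convex functions, Du and Ruszczyński [5] proved that the proximal bundle method reaches the accuracy $\mathrm{tol}$ in $O(\mathrm{tol}^{-1}\log \mathrm{tol}^{-1})$ iterations. Díaz and Grimmer [6] removed the logarithm. The matching black-box lower bound needs a dimension that grows with the accuracy; in a fixed dimension, $O(\log \mathrm{tol}^{-1})$ oracle calls suffice [7]. That lower bound therefore says nothing about a given restoration problem.

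Faster rates have recently been proved for piecewise smooth functions. Zhang and Sra [8] obtained linear convergence of a level method that stores at least as many cuts as there are smooth pieces, at least locally. Lin and Zhang [9] obtained global linear convergence for a proximal bundle method with periodic aggregation. In one-dimensional BV denoising, however, $2^{|J^*|}$ pieces meet at the solution.

We show that the exact requirement is $|J^*|+1$ cuts, for generic signals with $J^*\neq\emptyset$ and for the methods of algorithm 3.1, which retain the aggregate and use bounded weights.

- With at most $|J^*|$ cuts, every run needs $\Theta(\mathrm{tol}^{-1})$ iterations to pass the stopping test (theorem 4.1 and corollary 4.1). Thus the worst-case order in [6] is attained on individual problems of fixed dimension.
- With one more cut and a suitable deletion rule, $O(\log\mathrm{tol}^{-1})$ iterations suffice (theorem 5.1).

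Both statements are asymptotic, with constants depending on the problem.

The closest predecessor of the lower bound is the theorem of Canon and Cullum [10] on the Frank–Wolfe method, which is dual to the null steps of a bundle method [11]. They observed that weight once given to a wrong vertex disappears slowly, and deduced an error of at least $k^{-1-\epsilon}$ for infinitely many $k$. We use the same observation. Our argument has to allow for serious steps, many cuts and many aggregates, and it gives the order $1/k$ for all large $k$. The relevance of Carathéodory's number to the size of a bundle was noted by Lewis and Wylie [12]. Our proof of linear convergence combines an affine independence argument in the spirit of Wolfe [13], also used for Kelley's method in [14], with a variant of the pigeonhole idea of [8].

Section 2 states the problem and identifies the generic data. Section 3 describes the class of methods. The lower bound is proved in section 4, and its sharpness in section 5. Second-order cuts are treated in section 6. In section 7, we estimate the threshold for noisy signals and compare the formulations of [1].

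## 2. Discretized formulation and generic data

Consider the problem

$$\min_{u\in\mathbb R^n}\ \mathcal J(u)=\varphi(u)+g\sum_{i=1}^r|(Du)_i|,\qquad \varphi(u)=\tfrac12|u-z|^2+\tfrac\mu2u^TKu. \tag{1}$$

Here $g>0$, $\mu\ge0$, $K$ is symmetric and positive semidefinite, $D$ is any $r\times n$ matrix, and $|\cdot|$ is the Euclidean norm. We put $H=I+\mu K$ and $|u|_H^2=u^THu$. The *one-dimensional case* is

$$(Du)_i=(u_{i+1}-u_i)/h,\qquad i=1,\dots,n-1,\qquad h=1/(n+1).$$

This is the BV problem to which the bundle methods were applied in [1]. Anisotropic BV regularization of images also has the form (1).

Let $u^*$ be the solution, $\mathcal J^*=\mathcal J(u^*)$ and $J^*=\{i:(Du^*)_i=0\}$. Let $V$ be the span of the rows of $D$ with indices in $J^*$, and set

$$p=\dim V .$$

In one dimension $p=|J^*|$. For $\lambda\in[-1,1]^r$ define $q_\lambda(u)=\varphi(u)+g\lambda^TDu\le\mathcal J(u)$. We call $q_\sigma$ a *piece* if $\sigma\in\{-1,0,1\}^r$. By the optimality condition, $\nabla q_{\lambda^*}(u^*)=0$ for some $\lambda^*\in[-1,1]^r$ that equals $\operatorname{sign}(Du^*)$ outside $J^*$.

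The methods receive the subgradient

$$\xi(y)=\nabla\varphi(y)+gD^T\operatorname{sign}(Dy),\qquad \operatorname{sign}0=0 .$$

Let $\Gamma$ be the finite set of vectors $\nabla q_\sigma(u^*)=gD^T(\sigma-\lambda^*)$, where $\sigma\in\{-1,0,1\}^r$ agrees with $\lambda^*$ outside $J^*$. Then $\Gamma\subset V$ and $0\in\operatorname{conv}\Gamma$. The piece belonging to $\gamma\in\Gamma$ is

$$q^\gamma(u)=\mathcal J^*+\gamma^T(u-u^*)+\tfrac12|u-u^*|_H^2. \tag{2}$$

If $y$ is close to $u^*$, then $\sigma=\operatorname{sign}(Dy)$ defines an element $\gamma\in\Gamma$, which we call the *type* of $y$. It satisfies

$$\mathcal J(y)=q^\gamma(y),\qquad \xi(y)=\gamma+H(y-u^*). \tag{3}$$

We say that $z$ is *generic* if the origin is not in the affine hull of any $p$ or fewer points of $\Gamma$.

**Proposition 2.1.** *The nongeneric data lie in a finite union of hyperplanes. If $z$ is generic and $p\ge1$, there is $\kappa>0$ such that every nonempty $S\subset\Gamma$ satisfies one of the following:*

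*(a) the distance from the origin to $\operatorname{conv}S$ is at least $\kappa$;*

*(b) $S$ has more than $p$ points, the origin is interior to $\operatorname{conv}S$ relative to $V$, and it is a convex combination of all the points of $S$ with weights at least $\kappa$.*

**Proof.** If $z$ is not generic, then

$$z=Hu^*+gD^T\sum_{j=1}^pt_j\sigma_j,\qquad \sum_{j=1}^p t_j=1,\qquad u^*\in V^\perp .$$

For fixed $J^*$ and $\sigma_1,\dots,\sigma_p$, such vectors lie in an affine space of dimension at most $(n-p)+(p-1)$. There are finitely many such spaces.

Now let $z$ be generic and $0\in\operatorname{conv}S$. If the origin were not interior relative to $V$, it would lie in a face of dimension less than $p$. By Carathéodory's theorem it would be a convex combination of at most $p$ points, which is excluded. An interior point is a convex combination of all the points of $S$ with positive weights. Since there are finitely many sets $S$, a common $\kappa$ exists. □

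## 3. Proximal bundle method: description and basic estimates

In this section and the next, $f:\mathbb R^n\to\mathbb R$ is any function such that $f-\frac12|\cdot|^2$ is convex, and $\xi(y)\in\partial f(y)$ is a fixed selection. The minimizer is $u^*$ and the minimum is $f^*$. A *cut* is an affine function of the form $\ell_y(u)=f(y)+\xi(y)^T(u-y)$. Strong convexity gives

$$f(u)-\ell_y(u)\ge\tfrac12|u-y|^2. \tag{4}$$

### 3.1. Description of the algorithm

Fix $0<\beta<1$, $0<\rho_-\le\rho_+$ and an integer $\nu\ge0$.

**Algorithm 3.1 (Proximal bundle method).**

*Step 1.* Choose $x_1=y_0\in\mathbb R^n$ and $\rho_1\in[\rho_-,\rho_+]$. Set $B_1=\{\ell_{y_0}\}$ and $k=1$.

*Step 2.* Let $y_k$ minimize $\max_{\ell\in B_k}\ell(u)+\frac{\rho_k}2|u-x_k|^2$. With Lagrange multipliers $\theta_\ell\ge0$ of sum one, form the *aggregate* $a_k=\sum_{\ell\in B_k}\theta_\ell\ell$.

*Step 3.* If $f(y_k)\le f(x_k)-\beta\,(f(x_k)-a_k(y_k))$, set $x_{k+1}=y_k$ (serious step). Otherwise set $x_{k+1}=x_k$ (null step).

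*Step 4.* Choose $\rho_{k+1}\in[\rho_-,\rho_+]$. After a null step require $\rho_{k+1}\ge\rho_k$, with strict inequality at most $\nu$ times in any run of consecutive null steps.

*Step 5.* Choose $B_{k+1}\subset B_k\cup\{a_k,\ell_{y_k}\}$ such that $\ell_{y_k}\in B_{k+1}$ and $a_k\in\operatorname{conv}B_{k+1}$. Increase $k$ by one and return to step 2.

The choices may depend on anything, even on $u^*$. A run *uses at most $m$ cuts* if, for all large $k$, at most $m$ elements of $B_k$ are cuts. An aggregate that coincides with a cut counts as a cut. The number of other aggregates is unrestricted.

Put $v_k=\nabla a_k$ and $A_k=\{\ell\in B_k:\theta_\ell>0\}$. The optimality conditions in step 2 are

$$v_k=\rho_k(x_k-y_k),\qquad \ell(y_k)\le a_k(y_k)\ \text{ for }\ell\in B_k,\ \text{ with equality for }\ell\in A_k. \tag{5}$$

For affine $\ell$ define

$$\Psi_k(\ell)=f(x_k)-\ell(x_k)+\frac{|\nabla\ell|^2}{2\rho_k},\qquad w_k=\Psi_k(a_k).$$

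The usual stopping test is $w_k\le\mathrm{tol}$; we omit it and study the infinite run. The predicted decrease $f(x_k)-a_k(y_k)$, which is also used for stopping, lies between $w_k$ and $2w_k$.

For an affine minorant $\ell$ of $f$, we call $e(\ell)=f^*-\ell(u^*)\ge0$ its *error*. We write

$$e_k=e(a_k),\qquad G_k=f(y_k)-a_k(y_k).$$

### 3.2. Basic estimates

The estimates of this subsection are standard in substance [5, 6]. Expanding the square and using (5), we get

$$\Psi_k(\ell)=w_k+(a_k-\ell)(y_k)+\frac{|\nabla\ell-v_k|^2}{2\rho_k}. \tag{6}$$

Hence $a_k$ minimizes $\Psi_k$ on $\operatorname{conv}B_k$. After a null step $\Psi_{k+1}\le\Psi_k$. Testing with $(1-t)a_k+t\ell$ then gives

$$w_{k+1}\le w_k-t(\ell-a_k)(y_k)+\frac{t^2}{2\rho_k}|\nabla\ell-v_k|^2,\qquad \ell\in\operatorname{conv}B_{k+1},\quad 0\le t\le1. \tag{7}$$

We call step $k$ *plain* if it is a null step and $\rho_{k+1}=\rho_k$. Then $\Psi_{k+1}=\Psi_k$, and (6) at the index $k+1$ with $\ell=a_k$ gives

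$$w_k-w_{k+1}\ge\frac{|v_{k+1}-v_k|^2}{2\rho_k}=\frac{\rho_k}2|y_{k+1}-y_k|^2. \tag{8}$$

Until the end of section 4, the letters $c$ and $C$ denote positive constants depending only on $\beta,\rho_-,\rho_+,\nu$. We disregard the trivial case $\xi(x_1)=0$.

**Lemma 3.1.** *There is a nonincreasing sequence $W_k$, with $w_k\le W_k\le Cw_k$, such that:*

*(i) $f(x_k)-f^*+e_k+|v_k|^2+|y_k-u^*|^2\le CW_k$;*

*(ii) after a serious step, $W_{k+1}\le(1-c)W_k$;*

*(iii) after a null step, $W_k-W_{k+1}=w_k-w_{k+1}$ and $G_k\ge(1-\beta)w_k$;*

*(iv) $M=\sup_{k\ge0}|\xi(y_k)|$ is finite, $W_{k+1}\le W_k-cW_k^2/M^2$, and $W_k\le CM^2/k$.*

**Proof.** Put $\Delta_k=f(x_k)-f^*\ge\frac12|x_k-u^*|^2$. Then

$$e_k+\Delta_k=f(x_k)-a_k(x_k)+v_k^T(x_k-u^*)\le w_k+|v_k|^2+\tfrac12\Delta_k. \tag{9}$$

Since $|v_k|^2\le2\rho_+w_k$, this and (5) prove (i) with $w_k$ in place of $W_k$.

After a serious step, $\Delta_{k+1}\le\Delta_k-\beta w_k$ and

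$$w_{k+1}\le\Psi_{k+1}(a_k)=G_k+\frac{|v_k|^2}{2\rho_{k+1}}\le C_1w_k,\qquad C_1=2+\rho_+/\rho_- .$$

Set $W_k=w_k+(C_1/\beta)\Delta_k$. A serious step then gives $W_{k+1}\le W_k-w_k$, which is (ii). Part (iii) follows from step 3, and (7) with $t=0$ shows that $W_k$ is nonincreasing.

By (i) the points $y_k$ are bounded, so $M<\infty$. Every bundle element is a convex combination of the cuts $\ell_{y_i}$, so its gradient has norm at most $M$. Also $W_k\le Cw_1\le CM^2$. The recursion in (iv) follows from (ii) for a serious step. For a null step it follows from (7), with $\ell=\ell_{y_k}$ and $t$ a small multiple of $w_k/M^2$. The recursion implies the last bound. □

## 4. Small bundles: a lower bound

For $m\ge1$ define

$$d_m=\lim_{t\downarrow0}\ \inf\Big\{\Big|\sum_{j=1}^m\theta_j\xi(u_j)\Big|:\ |u_j-u^*|\le t,\ \theta_j\ge0,\ \sum_{j=1}^m\theta_j=1\Big\}.$$

If $d_m>0$, then $m$ cuts taken near the solution cannot balance one another. Weight can be transferred to them only by moving the aggregate gradient, and (8) limits this movement. The errors of old cuts therefore leave the aggregate slowly.

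### 4.1. Renewal of the aggregate

We first make this mechanism quantitative. Fix $\tau>0$ and $0<b\le M$. Consider pairs $(e,v)$ with $e\ge0$ and $|v|\le M$, and call a pair *accurate* if $e\le\tau$.

**Lemma 4.1.** *Let $(e_k,v_k)$, $k\in\mathcal I$, be finitely many pairs with $|v_k|\le b/2$. Let $\mathcal I$ be divided into nonempty blocks $\mathcal I_1,\dots,\mathcal I_T$. Suppose that each of these pairs is a convex combination of pairs from earlier blocks, inaccurate pairs, and at most one further pair, which satisfies $|v|\ge b$. If*

$$\Lambda:=\sum_{t=2}^T\max\{|v_i-v_k|:i\in\mathcal I_{t-1},\ k\in\mathcal I_t\}\le\frac b4,$$

*then $e_k\ge b\tau/(12M)$ for all $k\in\mathcal I$.*

**Proof.** Let $\Lambda_t$ be the partial sums of $\Lambda$, with $\Lambda_1=0$. We prove by induction on $t$ that

$$\frac{3M}\tau e_k\ge\frac b2-\Lambda_t,\qquad k\in\mathcal I_t .$$

In the representation of $(e_k,v_k)$, let $\theta_i$ be the weight of the pair with index $i\in\mathcal I_{t(i)}$, where $t(i)<t$. Let $\omega$ be the total weight of the inaccurate pairs, and let $\hat\theta$ be the weight of the further pair. The triangle inequality gives $|v_i-v_k|\le\Lambda_t-\Lambda_{t(i)}$. Subtracting $v_k$ from the representation of $v_k$, we obtain

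$$\hat\theta\,\frac b2\le\sum_i\theta_i(\Lambda_t-\Lambda_{t(i)})+2M\omega .$$

With the induction hypothesis, this yields

$$\begin{aligned}\frac{3M}\tau e_k&\ge\sum_i\theta_i\Big(\frac b2-\Lambda_{t(i)}\Big)+3M\omega\\&\ge(1-\hat\theta-\omega)\Big(\frac b2-\Lambda_t\Big)+\hat\theta\,\frac b2+M\omega\ \ge\ \frac b2-\Lambda_t .\end{aligned}$$

The same computation, with empty sums, covers $t=1$. □

### 4.2. Convergence analysis

**Theorem 4.1.** *Suppose that $d_m>0$. Every run of algorithm 3.1 that uses at most $m$ cuts satisfies, for all sufficiently large $k$,*

$$c\,\frac{d_m^5}{M^3}\,\frac1k\le w_k\le C\,\frac{M^2}k .$$

*Moreover, $\limsup_{k\to\infty}k\,(f(x_k)-f^*)>0$ unless $x_k=u^*$ for some $k$.*

**Proof.** The upper bound is lemma 3.1(iv). Write $d=d_m$ and $b=d/2$. Since $y_k\to u^*$, we have $d\le M$. By (4), an aggregate of error zero is the cut $\ell_{u^*}$. As $\xi(u^*)\ne0$, it follows that $W_k>0$ for all $k$.

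Let $c_0>0$ be a small constant, to be fixed below. Choose $k_0$ such that $W_{k_0}\le c_0d^2$ and $B_k$ contains at most $m$ cuts for $k\ge k_0$. For $N\ge k_0$ put

$$\tau=\frac{c_0d^4}{M^2N}.$$

We identify an affine minorant $\ell$ with the pair $(e(\ell),\nabla\ell)$. By (4), an accurate cut $\ell_y$ has $|y-u^*|^2\le2\tau$. Hence, for $N$ large enough:

- every convex combination of at most $m$ accurate cuts has a gradient of norm at least $b$;
- every accurate $a_i$ with $i<k_0$ has error zero, and so is a cut.

Let $\mathcal I=\{k:k_0\le k\le N,\ e_k\le\tau\}$. For $k_0\le k\le N$, an accurate element of $B_k$ is then either a cut or equal to some $a_i$ with $i\in\mathcal I$ and $i<k$. We shall prove

$$e_N\ge\frac{b\tau}{12M}, \tag{10}$$

which gives the lower bound by lemma 3.1(i). If $N\notin\mathcal I$, then (10) is immediate. Otherwise we apply lemma 4.1.

*Construction of the blocks.* Divide $\{k_0,\dots,N\}$ into *phases*. A phase is a maximal interval in which consecutive indices are joined by plain steps and $W_k$ stays in one range $(L/2,L]$, with $L$ a power of two. We call $L$ its level. By lemma 3.1(ii) and step 4, each level has at most $C$ phases. By lemma 3.1(iv), a phase of level $L$ has at most $C\min\{N,M^2/L\}$ steps.

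In a phase $F$, let $j$ be the first index with the following property:

$$\ell_{y_j}\text{ is accurate, and }B_j\cup\{a_j\}\text{ contains some }a_i\text{ with }i\in\mathcal I\cap F,\ i\le j. \tag{11}$$

If there is none, let $j$ be the last index of $F$. The indices $k\le j$ of $\mathcal I\cap F$, if any, form one block, the *head* of $F$. Each later index of $\mathcal I\cap F$ forms a block by itself, and these blocks make up the *tail*. All blocks are ordered by time.

*The representations.* For $k$ in a tail, $a_k\in\operatorname{conv}B_k$ is a representation of the required kind, once the accurate cuts are merged into one pair.

For $k$ in the head of $F$, let $l\le k$ be the smallest index in $F$ such that $\ell_{y_l},\dots,\ell_{y_{k-1}}$ are all inaccurate. This condition is empty for $l=k$. By step 5, $a_k$ is a convex combination of these cuts and the elements of $B_l$. The latter include at most $m$ accurate cuts. Any other accurate element of $B_l$ is some $a_i$ with $i\in\mathcal I$ and $i<l$.

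We claim that $i\notin F$. This is clear if $l$ is the first index of $F$. Otherwise $\ell_{y_{l-1}}$ is accurate and $a_i\in B_{l-1}\cup\{a_{l-1}\}$, so $i\in F$ would give property (11) at $l-1<j$. Thus $i$ belongs to an earlier block, as required.

*The length of a tail.* Suppose that $F$ has level $L$ and a nonempty tail, so that (11) holds. By (5), $a_i(y_j)\le a_j(y_j)$, that is,

$$e_j\le e_i+(v_j-v_i)^T(y_j-u^*)\le\tau+C\sqrt{L\tau}.$$

The equality in (9) can be rewritten as

$$w_k=E_k+\Delta_k-\frac{\rho_k}2|x_k-u^*|^2,\qquad E_k:=e_k+\frac{\rho_k}2|y_k-u^*|^2\ge0 .$$

Thus $w_k-E_k$ is constant on $F$. The decrease of $w_k$ from $j$ to the end of $F$ is therefore at most

$$E_j\le C\min\{L,\ \tau+\sqrt{L\tau}\}\le C\sqrt{L\tau}.$$

By (8) and the Cauchy–Schwarz inequality, the sum of $|v_{k+1}-v_k|$ over these steps is at most

$$C(L\tau)^{1/4}\min\{N,M^2/L\}^{1/2}. \tag{12}$$

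*Summation.* The terms of $\Lambda$ that join two blocks of the tail of $F$ have a sum bounded by (12). At most two other terms have their earlier block in $F$, and each is at most $C\sqrt L$. Summing over the dyadic levels $L\le2W_{k_0}$, we get

$$\begin{aligned}\Lambda&\le C\sqrt{W_{k_0}}+C\tau^{1/4}\sum_L\min\{N^{1/2}L^{1/4},\,ML^{-1/4}\}\\&\le C\sqrt{W_{k_0}}+C(\tau NM^2)^{1/4}\le C(c_0^{1/2}+c_0^{1/4})\,d .\end{aligned}$$

For small $c_0$, we have $\Lambda\le b/4$ and also $|v_k|\le b/2$ for $k\ge k_0$. Lemma 4.1 now gives (10).

Finally, suppose that no $x_k$ equals $u^*$. Since $f(x_k)\to f^*$, there are infinitely many serious steps. At each of them $f(x_k)-f^*\ge\beta w_k$, which proves the last assertion. □

**Corollary 4.1.** *In problem (1), let $z$ be generic and $1\le m\le p$. For every run of algorithm 3.1 that uses at most $m$ cuts, the first $k$ with $w_k\le\mathrm{tol}$ is $\Theta(\mathrm{tol}^{-1})$ as $\mathrm{tol}\to0$.*

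**Proof.** By (3) and proposition 2.1, $d_m\ge\kappa$. Theorem 4.1 applies, and its proof shows that every $w_k$ is positive. □

**Remark 4.1.** If $d_1>0$, then $a_k$ is not a cut for large $k$. Indeed, $a_k=\ell_y$ would give $|y-u^*|^2\le2e_k\to0$ and $\xi(y)=v_k\to0$. Since $d_1\ge d_m$, the theorem covers the aggregation strategy of [4], in which $B_{k+1}$ consists of $a_k$ and at most $m$ cuts.

## 5. One more cut: linear convergence

We return to $f=\mathcal J$, with $z$ generic and $p\ge1$. From now on, constants may also depend on the problem, on $m$ and on the run.

### 5.1. Description of the algorithm

The following rule uses no knowledge of the structure of $\mathcal J$.

**Algorithm 5.1 (Selection with restarts).** Run algorithm 3.1 with a reference value $\bar w$, initially equal to $w_1$, and choose the bundle in step 5 as follows.

*Step 5a.* If $A_k\cup\{\ell_{y_k}\}$ contains at most $m$ cuts and $w_k>\bar w/2$, set $B_{k+1}=A_k\cup\{\ell_{y_k}\}$.

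*Step 5b.* Otherwise *restart*: set $B_{k+1}=\{a_k,\ell_{y_k}\}$ and $\bar w=w_k$.

By remark 4.1, this method uses at most $m$ cuts. Each bundle contains at most one other element, namely the aggregate of the last restart.

### 5.2. Convergence analysis

Lemma 3.1 gives $y_k\to u^*$ and $G_k\to0$. If a cut $\ell_y$ belongs to $A_k\cup\{\ell_{y_k}\}$, then $|y-y_k|^2\le2G_k$ by (4) and (5). For large $k$, the point $y$ therefore has a type $\gamma$, which we also call the type of the cut. By (2) and (3),

$$\ell_y(u)=q^\gamma(u)-\tfrac12|u-y|_H^2,\qquad|\nabla\ell_y-\gamma|^2\le C(W_k+G_k). \tag{13}$$

**Lemma 5.1.** *Let $k$ be large, and let step $k$ be plain and without restart. Then either $W_{k+1}\le(1-c)W_k$, or the multipliers of the cuts in $B_{k+1}$ have a sum of at most $C\sqrt{W_k}$.*

**Proof.** Apply proposition 2.1 to the set $S$ of types of the cuts in $B_{k+1}$.

In case (b), choose one cut of each type, taking $\ell_{y_k}$ for its own type. Combine these cuts into $\ell$ with the weights that represent the origin. By (5), $(\ell-a_k)(y_k)\ge\kappa G_k$. By (13) and lemma 3.1, $|\nabla\ell-v_k|^2\le CG_k$. Inequality (7), with a small fixed $t$, gives $w_k-w_{k+1}\ge cG_k\ge cW_k$.

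In case (a), every convex combination of the cuts has a gradient of norm at least $\kappa/2$, by (13). The remaining element of $B_{k+1}$, if there is one, has a gradient of squared norm at most $2\rho_+\bar w\le4\rho_+w_k$. Since $|v_{k+1}|\le C\sqrt{W_k}$, the second alternative follows. □

**Theorem 5.1.** *In problem (1), let $z$ be generic, $p\ge1$ and $m\ge p+1$. For every run of algorithm 5.1 there are $C$ and $\vartheta<1$ such that*

$$w_k+\mathcal J(x_k)-\mathcal J^*\le C\vartheta^k\qquad\text{for all }k .$$

**Proof.** We may assume that every $W_k$ is positive. Put $Q=2^{m+1+|\Gamma|}$ and $T=(\nu+1)(2Q^2+2)$. It suffices to prove $\limsup W_{k+T}/W_k<1$.

Suppose instead that $W_{k+T}/W_k\to1$ along a subsequence. Write $W=W_k$; the symbols $O$ and $o$ refer to this subsequence. By lemma 3.1(ii), the $T$ steps starting at $k$ are eventually all null steps. They therefore contain a stretch of $2Q^2+1$ consecutive plain steps. On this stretch $w_j\ge cW$, each step has $G_j\ge cW$, and (8) gives

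$$|y_i-y_j|^2=O(w_i-w_j)=o(W),\qquad i\le j. \tag{14}$$

Call a cut *new* if it is generated on this stretch.

*The stretch contains at most one restart.* We first show that, at each step $j$ of the stretch, the type $\gamma$ of $\ell_{y_j}$ is not in the affine hull of the types $\gamma_i$ of the new cuts $\ell_{y_i}\in A_j$. Otherwise $\gamma=\sum t_i\gamma_i$ with $\sum t_i=1$, and we may take $t_i=O(1)$ because $\Gamma$ is finite. Equations (2), (13) and (5) then give

$$\mathcal J(y_j)=\sum_it_i\,q^{\gamma_i}(y_j)=a_j(y_j)+\tfrac12\sum_it_i|y_j-y_i|_H^2 .$$

By (14) this means $G_j=o(W)$, a contradiction.

Suppose now that step $i$ of the stretch is a restart. The aggregate $a_i$ is not a cut, by remark 4.1. At each later step $j$ of the stretch, induction shows that the cuts in $A_j\cup\{\ell_{y_j}\}$ are new and have distinct, affinely independent types. These types lie in $V$, so there are at most $p+1\le m$ of them. Moreover, $w_j>w_i/2$ by (14). Hence no further restart occurs.

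We thus have an interval $F_0$ of $Q^2$ plain steps without restart. On $F_0$, the second alternative of lemma 5.1 holds.

*Repeated active sets give little progress.* For a subinterval $F$ of $F_0$, let $\operatorname{dec}(F)$ be the decrease of $w$ along $F$. We claim that if $F$ has $Qt$ steps, then it contains an interval $F'$ of $t$ steps with

$$\operatorname{dec}(F')=O(\sqrt W)\,\operatorname{dec}(F). \tag{15}$$

Let $l$ be the first index of $F$. Label each index $j$ of $F$ by the set $A_j\cap B_l$ together with the set of types of $A_j\setminus B_l$. There are at most $Q$ labels and $Qt+1$ indices. Hence two indices $i<j$ with $j-i\ge t$ have the same label.

Let $\ell\in A_j$. If $\ell\in B_l$, then $\ell\in A_i$, and so $\ell(y_i)=a_i(y_i)$. Otherwise $\ell$ is a cut with the same type $\gamma$ as some cut $\ell_y\in A_i$ generated in $F$. By (13) and (14),

$$\ell(y_i)\le q^\gamma(y_i)=a_i(y_i)+\tfrac12|y_i-y|_H^2\le a_i(y_i)+O(\operatorname{dec}(F)).$$

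The cuts have total multiplier $O(\sqrt W)$ in $a_j$. Since $w_j=\Psi_i(a_j)$, identity (6) yields

$$w_i-w_j\le(a_j-a_i)(y_i)\le O(\sqrt W)\,\operatorname{dec}(F).$$

This proves (15).

We have $\operatorname{dec}(F_0)=o(W)$. Applying (15) twice, we find a single step whose decrease is $o(W^2)$. This contradicts lemma 3.1(iv). □

Together with corollary 4.1, this shows that algorithm 5.1 has a linearly convergent stopping measure if and only if $m\ge p+1$, for generic data with $p\ge1$. No other rule allowed in algorithm 3.1 lowers this threshold.

## 6. Second-order cuts

The bundle-Newton method replaces linear cuts by quadratic ones. In problem (1) exact quadratic cuts are the pieces themselves, so the errors caused by (4) disappear. We show that errors caused by wrong signs at the jumps have the same effect on fine meshes.

Let $\mu=0$. We study the following idealization, which omits the line search, locality measures and other safeguards of [3]. Its initial model $\varphi$ is the piece obtained at a constant signal.

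**Algorithm 6.1 (Second-order bundle method).**

*Step 1.* Set $B_1=\{\varphi\}$ and $k=1$.

*Step 2.* Let $y_k$ minimize $\max_{q\in B_k}q$. Let $a_k$ be a convex combination of the elements active at $y_k$ such that $\nabla a_k(y_k)=0$.

*Step 3.* With $\sigma=\operatorname{sign}(Dy_k)$, choose $B_{k+1}\subset B_k\cup\{a_k,q_\sigma\}$ such that $q_\sigma\in B_{k+1}$ and $a_k\in\operatorname{conv}B_{k+1}$. The bundle must consist of at most $m$ pieces and any number of aggregates. Increase $k$ by one and return to step 2.

**Theorem 6.1.** *Consider the one-dimensional case with $\mu=0$. Suppose that $z$ is generic, $u^*$ is not constant, $1\le m\le p$, and*

$$2\cdot3^m\,h\,|z|<g. \tag{16}$$

*Then every run of algorithm 6.1 satisfies, for all large $k$,*

$$c/k\le\mathcal J^*-a_k(y_k)\le C/k,\qquad |y_k-u^*|\ge c/k .$$

For uniformly bounded data, $h|z|=O(n^{-1/2})$. Hence, for fixed $m$ and $g$, condition (16) holds on all sufficiently fine meshes.

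**Proof.** Write each $q=q_\lambda$ as $q(u)=\mathcal J^*-e+v^T(u-u^*)+\frac12|u-u^*|^2$, where

$$v=gD^T(\lambda-\lambda^*),\qquad e=-v^Tu^*=g\sum_{i\notin J^*}|\lambda_i-\lambda_i^*|\,|(Du^*)_i|. \tag{17}$$

Let $M$ be the maximum of $|v|$ over $\lambda\in[-1,1]^r$, and let $(e_k,v_k)$ belong to $a_k$. Then $y_k=u^*-v_k$. Put

$$E_k=\mathcal J^*-a_k(y_k)=e_k+\tfrac12|v_k|^2,\qquad G_k=\mathcal J(y_k)-a_k(y_k)\ge E_k .$$

The counterpart of (6) is

$$e+\tfrac12|v|^2=E_k+(a_k-q)(y_k)+\tfrac12|v-v_k|^2 .$$

Since $G_k$ is bounded, the arguments for (8) and (7) give

$$E_k-E_{k+1}\ge\tfrac12|v_{k+1}-v_k|^2,\qquad E_k-E_{k+1}\ge cG_k^2. \tag{18}$$

In particular, $E_k\le C/k$.

*No aggregate has error zero.* Otherwise let $a_k$ be the first one that does. It gives no weight to earlier aggregates, so $a_k=q_\lambda$ with $\lambda$ a convex combination of at most $m$ vectors in $\{-1,0,1\}^{n-1}$. Put $\lambda_0=\lambda_n=0$. The numbers $\lambda_0,\dots,\lambda_n$ take at most $3^m$ values. These include $0$ and, by (17) at a jump of $u^*$, one of $\pm1$. The set of values thus has a gap of length at least $3^{-m}$, which the sequence must cross. Hence $|D^T\lambda|\ge3^{-m}/h$.

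On the other hand, (18) gives

$$0=\min a_1\le\min a_k=g\,z^TD^T\lambda-\tfrac12|gD^T\lambda|^2 .$$

Thus $g|D^T\lambda|\le2|z|$, which contradicts (16).

*Application of lemma 4.1.* Let $P$ be the orthogonal projection onto $V$. The set $\Gamma$ satisfies case (b) of proposition 2.1, so

$$G_k\ge\max_{\gamma\in\Gamma}(q^\gamma-a_k)(y_k)\ge e_k+\max_{\gamma\in\Gamma}(-\gamma^Tv_k)\ge e_k+c|Pv_k| .$$

By (17), $|v_k-Pv_k|\le Ce_k$. Therefore $G_k\ge c|v_k|$.

Take $b=\kappa$, a large $k_0$, and $\tau=c_0/N$. For large $N$, the aggregates before $k_0$ are inaccurate, and every accurate piece has $v\in\Gamma$. Let each index of $\mathcal I=\{k:k_0\le k\le N,\ e_k\le\tau\}$ be a block. As $m\le p$, the relations $a_k\in\operatorname{conv}B_k$ are the representations required in lemma 4.1.

If $k\in\mathcal I$ and $E_k\ge2\tau$, then $|v_k|^2\ge E_k$, and (18) gives $E_{k+1}\le(1-c)E_k$. The terms of $\Lambda$ starting at such indices therefore have a sum of at most $C\sqrt{E_{k_0}}$. By (18) and the Cauchy–Schwarz inequality, the other terms have a sum of at most $2\sqrt{\tau N}=2\sqrt{c_0}$.

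For $k_0$ large and $c_0$ small, lemma 4.1 applies. Whether or not $N\in\mathcal I$, we get $e_N\ge c/N$. Finally, $E_N\ge e_N$, and $|y_N-u^*|\ge e_N/|u^*|$ by (17). □

## 7. Consequences for image restoration

### 7.1. Size of the threshold

For the BV formulation, table 3 of [1] reports final active sets of sizes $55$, $217$ and $894$ for $n=100$, $300$ and $1000$. The following estimate shows that, under Gaussian noise, the proportion of active indices tends to one.

**Proposition 7.1.** *Consider the one-dimensional case with $\mu=0$ and fixed $g,\eta>0$. Let $z=z^*+\eta\zeta$, where $\zeta$ is a standard Gaussian vector and the entries of $z^*$ are bounded independently of $n$. Then $\mathbb E(n-p)=O(\sqrt n)$.*

**Proof.** We use the degrees-of-freedom identity of [15], whose derivation is short in this case. The map $z\mapsto u^*$ is nonexpansive. The data with a given $\operatorname{sign}(Du^*)$ form a convex set, on which this map is the projection onto $V^\perp$ plus a constant. Its divergence is therefore $n-p$ almost everywhere. Gaussian integration by parts gives $\eta\,\mathbb E(n-p)=\mathbb E\,\zeta^Tu^*$.

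Put $R=\sum_i|u^*_{i+1}-u^*_i|$. From $\mathcal J(u^*)\le\mathcal J(0)$ we get $R\le h|z|^2/(2g)$. The vectors $u^*$ and $z$ have the same mean $\bar z$, so summation by parts gives

$$|\zeta^Tu^*|\le(|\bar z|+2R)\max_j|\zeta_1+\dots+\zeta_j| .$$

The first factor is bounded in $L^2$. By Doob's inequality, the second has $L^2$ norm at most $2\sqrt n$. □

Such data are almost surely generic. By Markov's inequality, corollary 4.1 applies with probability tending to one whenever $(n-m)/\sqrt n\to\infty$. Within algorithm 3.1, linear convergence of the stopping measure thus requires nearly as many stored subgradients as there are samples.

### 7.2. Comparison of formulations

Suppose that $|\xi(y)|\le C|y-u^*|$ near the solution. Then $|\xi(y_k)-v_k|^2\le CW_k$ for large $k$. Inequality (7), with $\ell=\ell_{y_k}$ and a small fixed $t$, shows that every run of algorithm 3.1 converges linearly, even with a single cut; compare [6, theorem 2.4].

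This applies to the $\delta$- and $\varepsilon$-formulations of [1] for all data. It also applies to their $s$-formulation with $1<s\le2$ whenever no difference of the solution vanishes. The obstruction in corollary 4.1 comes from the kink of the regularization function at $s=1$, combined with the staircase structure of the solution.

### 7.3. Towards a better method

Our results concern the limit $\mathrm{tol}\to0$ in exact arithmetic. The constant $d_m$ can be exponentially small in $m$, and we have no useful bound on the rate $\vartheta$ in theorem 5.1. Hence we do not predict the iteration counts of [1] at five digits. For isotropic regularization of images, theorem 4.1 applies whenever $d_m>0$, but we have not determined when this happens.

The lower bound is a statement about algorithm 3.1, and not about every method with little memory. Unbounded weights can give linear convergence for Lipschitz functions with a sharp minimum [6, theorem 2.6]. A method of a different design converges locally at a nearly linear rate under quadratic growth and suitable structural assumptions [16]. For generic BV denoising, corollary 4.1 shows that some change of this kind is necessary: with at most $p$ cuts, no rule for selecting cuts, storing aggregates or choosing weights within algorithm 3.1 improves the order $\mathrm{tol}^{-1}$.
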